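# A short convergence proof for a modified Halpern-type iterative method in uniformly convex and uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the strong convergence theorem of Wu and Cheng (*Fixed Point Theory Appl.* 2014:237, 2014) under its original hypotheses. The theorem concerns a Halpern-type iteration in a uniformly convex and uniformly smooth Banach space, for a maximal monotone operator and a relatively nonexpansive mapping that fixes at least one zero of the operator. The proof consists of one inequality, obtained from monotonicity and the three-point identity, and one weak compactness argument. It needs no preliminary bound on the iterates, no division into monotone and nonmonotone cases, and no property of the generalized projection beyond its definition.

**MSC:** 47H05; 47H09; 47J25

**Keywords:** Halpern-type iterative method; relatively nonexpansive mapping; maximal monotone operator; three-point identity

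## 1 Introduction

Let $E$ be a smooth real Banach space with normalized duality mapping $J:E\to E^*$. Following [1, 2], put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\qquad(x,y\in E).\tag{1.1}$$

Consider a mapping $T:C\to E$ on a nonempty closed convex set $C\subset E$, with fixed point set $\operatorname{Fix}(T)$. Write $\rightharpoonup$ for weak convergence. One calls $T$ *relatively nonexpansive* (see [3]) when

- (i) $\operatorname{Fix}(T)\neq\emptyset$;
- (ii) $\phi(p,Tx)\le\phi(p,x)$ whenever $p\in\operatorname{Fix}(T)$ and $x\in C$;
- (iii) $z\in\operatorname{Fix}(T)$ whenever $x_n\in C$, $x_n\rightharpoonup z$ and $x_n-Tx_n\to0$.

Halpern's method [4] obtains strong convergence by averaging each step with an anchor point. Nilsrakoo and Saejung [5] combined it with the Mann iteration for relatively nonexpansive mappings. Chuang *et al.* [6] allowed the anchor to vary, in Hilbert spaces. Kohsaka and Takahashi [7] used an anchored method to approximate zeros of maximal monotone operators in Banach spaces. Aoyama *et al.* [8] proved a general theorem, with a constant anchor, that applies to both fixed point and zero point problems. Wu and Cheng [9, Theorem 3.1] treated the two problems simultaneously with a convergent sequence of anchors. Their result is Theorem 3.1 below.

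The proofs in [8] and [9] have the same outline. They bound the iterates and estimate each operation of the scheme separately. They then separate two cases according to the behavior of $\phi(p,x_n)$, where $p$ is the expected limit, using the lemmas of Xu [10] and Maingé [11]. The proof in [9] rests on seven quoted lemmas. A lemma of Saejung and Yotkaew [12] packages the two cases into one statement, but the separate estimates are still needed to apply it.

The purpose of this paper is to prove the theorem of Wu and Cheng without that apparatus. We write a whole step of the iteration as a single inclusion and measure every error from the new iterate $x_{n+1}$. The resulting inequality contains a penalized form of the function minimized by the generalized projection, and weak lower semicontinuity then does the remaining work.

The individual tools are known. The three-point identity is that of Chen and Teboulle [13], and pairing it with monotonicity is standard for proximal methods. Dividing a residual by the anchor weight, so as to avoid the two cases, is a device used for split problems in Hilbert spaces. We recall it from work such as Yao *et al.* [14]; this attribution is from memory and may not be the earliest. Lemma 2.1 is due to Kamimura and Takahashi [2], and the last step of our proof is the usual argument for Xu's lemma. Both arguments are written out in full. The contribution here is inequality (3.3) and the short proof it permits.

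Section 2 collects the definitions and the one lemma we need. Section 3 proves the theorem and compares the proof with that of [9]. Section 4 gives two examples concerning the control conditions.

## 2 Preliminaries

From now on, $E\ne\{0\}$ is a real Banach space that is uniformly convex and uniformly smooth. Uniform convexity means that for each $\epsilon>0$ there is $\delta>0$ such that unit vectors $e,f$ with $\|e-f\|\ge\epsilon$ satisfy $2-\|e+f\|\ge\delta$. Uniform smoothness means that $(\|e+tf\|-1)/t$ converges as $t\to0$, uniformly over unit vectors $e,f$. The duality mapping is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$.

An operator $A:E\to2^{E^*}$, with domain $D(A)$ and graph $G(A)$, is *monotone* if $\langle x-y,x^*-y^*\rangle\ge0$ for any two pairs $(x,x^*),(y,y^*)\in G(A)$. It is *maximal monotone* if, in addition, it has no proper monotone extension.

We use the following standard facts. The last two serve only to define the iteration and its limit.

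- (p1) $E$ is reflexive and $J:E\to E^*$ is a bijection [15].
- (p2) $J$ is uniformly norm-to-norm continuous on bounded sets [15].
- (p3) If $A$ is maximal monotone, $r>0$ and $q\in E$, then exactly one $x\in D(A)$ satisfies $Jq-Jx\in rAx$ [16]. This defines the *resolvent* $J_rq=x$.
- (p4) If $K\subset E$ is nonempty, closed and convex and $u\in E$, then $\phi(\cdot,u)$ has exactly one minimizer on $K$ [1, 2]. This minimizer is the *generalized projection* $\Pi_Ku$.

Definition (1.1) immediately gives

$$\phi(x,y)\ge(\|x\|-\|y\|)^2\ge0.\tag{2.1}$$

Expanding each term by (1.1) verifies the three-point identity

$$2\langle x-p,Jv-Jx\rangle=\phi(p,v)-\phi(x,v)-\phi(p,x).\tag{2.2}$$

For a maximal monotone operator $A$, the definition gives

$$z\in A^{-1}0\iff\langle h-z,h^*\rangle\ge0\quad\text{for all }(h,h^*)\in G(A).\tag{2.3}$$

**Lemma 2.1** [2] *Let $\{v_n\}$ and $\{w_n\}$ be sequences in $E$. If $\{v_n\}$ is bounded and $\phi(v_n,w_n)\to0$, then $v_n-w_n\to0$.*

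*Proof* Write $v_n=s_ne_n$ and $w_n=t_nf_n$, where $s_n,t_n\ge0$ and $e_n,f_n$ are unit vectors. Since $1+\langle e_n,Jf_n\rangle=\langle e_n+f_n,Jf_n\rangle\le\|e_n+f_n\|$, we have

$$\phi(v_n,w_n)\ge(s_n-t_n)^2+2s_nt_n\bigl(2-\|e_n+f_n\|\bigr).$$

Both terms on the right are nonnegative, so both tend to $0$.

Suppose that $s_n\|e_n-f_n\|$ stays away from $0$ along a subsequence. Both factors are bounded, so each stays away from $0$ there. Then so do $t_n$ (eventually) and, by uniform convexity, $2-\|e_n+f_n\|$. This is impossible, because the second term tends to $0$. Hence $\|v_n-w_n\|\le s_n\|e_n-f_n\|+|s_n-t_n|\to0$. $\square$

If $T$ is relatively nonexpansive and $A$ is maximal monotone, then $\operatorname{Fix}(T)\cap A^{-1}0$ is closed and convex, so (p4) applies whenever it is nonempty. For $A^{-1}0$ this follows from (2.3). For $\operatorname{Fix}(T)$ it is [3, Proposition 2.4], and it follows from

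$$\operatorname{Fix}(T)=\{z\in C:\phi(z,Tx)-\phi(z,x)\le0\text{ for all }x\in C\},$$

since each constraint is continuous and affine in $z$. Here "$\subset$" is (ii), and "$\supset$" follows by taking $x=z$ and applying Lemma 2.1 to constant sequences.

## 3 Strong convergence theorem

**Theorem 3.1** [9] *Let $E$ be a uniformly convex and uniformly smooth real Banach space, and let $C\subset E$ be nonempty, closed and convex. Suppose that $T:C\to E$ is relatively nonexpansive, that $A:E\to2^{E^*}$ is maximal monotone with $D(A)\subset C$, and that $\Omega:=\operatorname{Fix}(T)\cap A^{-1}0\neq\emptyset$. Starting from any $q_1\in E$, define*

$$\begin{cases}x_n=J_{r_n}q_n,\\ q_{n+1}=J^{-1}\bigl(\alpha_nJu_n+(1-\alpha_n)(\beta_nJx_n+(1-\beta_n)JTx_n)\bigr),\end{cases}\tag{3.1}$$

*where $\alpha_n,\beta_n\in(0,1)$, $u_n\in E$ and $r_n\in\mathbb R$ satisfy*

- (c1) $\alpha_n\to0$ *and* $\sum_{n=1}^\infty\alpha_n=\infty$;
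- (c2) $\liminf_{n\to\infty}\beta_n(1-\beta_n)>0$;
- (c3) $u_n\to u$ *for some* $u\in E$;
- (c4) $r_n\ge b$ *for some* $b>0$ *and all* $n$.

*Then $x_n\to\Pi_\Omega u$ in norm.*

*Proof* Put $p=\Pi_\Omega u$, $\lambda_n=(1-\alpha_n)\beta_n$ and $\mu_n=(1-\alpha_n)(1-\beta_n)$, so that $\alpha_n+\lambda_n+\mu_n=1$.

Step 1. *The basic inequality.* By (3.1) and (p3), the functional $w_n^*=Jq_{n+1}-Jx_{n+1}$ satisfies

$$w_n^*=\alpha_n(Ju_n-Jx_{n+1})+\lambda_n(Jx_n-Jx_{n+1})+\mu_n(JTx_n-Jx_{n+1})\in r_{n+1}Ax_{n+1}.\tag{3.2}$$

Since $0\in Ap$, monotonicity gives $\langle x_{n+1}-p,w_n^*\rangle\ge0$. Apply (2.2) with $x=x_{n+1}$ to each of the three terms of $w_n^*$, and use $\phi(p,Tx_n)\le\phi(p,x_n)$. The result is

$$\phi(p,x_{n+1})\le(1-\alpha_n)\phi(p,x_n)+\alpha_n\bigl(\phi(p,u_n)-c_n\bigr),\tag{3.3}$$

where

$$c_n=\phi(x_{n+1},u_n)+\frac{\lambda_n}{\alpha_n}\,\phi(x_{n+1},x_n)+\frac{\mu_n}{\alpha_n}\,\phi(x_{n+1},Tx_n).$$

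Step 2. *We show that $c:=\liminf_{n\to\infty}c_n\ge\phi(p,u)$.* We may assume that $c<\infty$. In this step, $n$ runs through a subsequence along which $c_n\to c$.

The three terms of $c_n$ are nonnegative, so each is bounded. By the first term, (2.1) and (c3), the points $x_{n+1}$ are bounded. Refining the subsequence, we may assume that $x_{n+1}\rightharpoonup z$. By (c1) and (c2),

$$\lambda_n/\alpha_n\to\infty\quad\text{and}\quad\mu_n/\alpha_n\to\infty.\tag{3.4}$$

Hence $\phi(x_{n+1},x_n)\to0$ and $\phi(x_{n+1},Tx_n)\to0$, and Lemma 2.1 gives

$$x_{n+1}-x_n\to0\quad\text{and}\quad x_{n+1}-Tx_n\to0.\tag{3.5}$$

Thus $x_n\rightharpoonup z$ and $x_n-Tx_n\to0$, so $z\in\operatorname{Fix}(T)$ by (iii).

In (3.2), the first term tends to $0$ because $\alpha_n\to0$, and the other two do so by (3.5) and (p2). Hence $w_n^*/r_{n+1}\to0$ by (c4). For every $(h,h^*)\in G(A)$, monotonicity now gives

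$$0\le\langle h-x_{n+1},\,h^*-w_n^*/r_{n+1}\rangle\to\langle h-z,h^*\rangle.$$

So $z\in A^{-1}0$ by (2.3), and therefore $z\in\Omega$. Since $p$ minimizes $\phi(\cdot,u)$ on $\Omega$, the norm is weakly lower semicontinuous, and $Ju_n\to Ju$ in norm, we obtain

$$\phi(p,u)\le\phi(z,u)\le\liminf\phi(x_{n+1},u_n)\le c.$$

Step 3. *Conclusion.* Return to the full sequence and fix $\epsilon>0$. Since $\phi(p,u_n)\to\phi(p,u)$, Step 2 provides $m$ such that $\phi(p,u_n)-c_n\le\epsilon$ for all $n\ge m$. Induction on (3.3) gives

$$\phi(p,x_{n+1})\le\epsilon+\phi(p,x_m)\prod_{k=m}^n(1-\alpha_k)\qquad(n\ge m).$$

The product tends to $0$ because $\sum\alpha_k=\infty$. As $\epsilon$ was arbitrary, $\phi(p,x_n)\to0$, and Lemma 2.1 yields $x_n\to p$. $\square$

**Remark 1** The table shows what becomes of each ingredient of the original proof. Lemma numbers in the left column refer to [9].

| Ingredient in [9] | In the present proof |
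|---|---|
| Subdifferential inequality, convexity inequality with a gauge function, and resolvent inequality (Lemmas 2.1, 2.2, 2.5) | All three are replaced by the single expansion in Step 1 |
| Variational characterization of $\Pi_\Omega$ (Lemma 2.4) | Not needed |
| Maingé's lemma (Lemma 2.7) and the second case | Not needed |
| Inductive proof that the iterates are bounded | Not needed |
| Two auxiliary sequences, and uniform continuity of $J^{-1}$ | Not needed |
| Passage from $\phi$ to the norm (Lemma 2.3) | Proved in Section 2 |
| Xu's lemma (Lemma 2.6) | Written out in Step 3 |

**Remark 2** Condition (c2) was used only to obtain (3.4). Theorem 3.1 therefore remains true, with the same proof and its other hypotheses unchanged, if (c2) is replaced by

$$\text{(c2}'\text{)}\qquad\frac{\alpha_n}{\beta_n(1-\beta_n)}\to0.$$

Indeed, both $\lambda_n$ and $\mu_n$ are at least $(1-\alpha_n)\beta_n(1-\beta_n)$.

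## 4 Examples

The following examples illustrate Remark 2. In both, take $E=C=\mathbb R$, and let $Ax=\{0\}$ and $Tx=0$ for all $x$. Then $A$ is maximal monotone, $T$ is relatively nonexpansive and $\Omega=\{0\}$. Choose $u_n=r_n=1$, $\alpha_n=1/(n+2)$ and $q_1=1/2$. Conditions (c1), (c3) and (c4) hold, and (3.1) becomes

$$x_1=\frac12,\qquad x_{n+1}=\frac{1+(n+1)\beta_nx_n}{n+2}.\tag{4.1}$$

**Example 4.1** Let $\beta_n=1-1/\sqrt{n+1}$. Then (c2) fails but (c2′) holds, so $x_n\to0$ by Remark 2.

**Example 4.2** Let $\beta_n=n/(n+1)$. Then $\alpha_n/(\beta_n(1-\beta_n))\to1$, and (4.1) gives $x_n=1/2\notin\Omega$ for every $n$. Thus (c2′) cannot be relaxed to boundedness of the ratio.
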